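# Bilinear $\pi$ Learning from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bilinear $\pi$ learning solves a large Markov decision process (MDP) whose optimal value function is linear, and whose optimal state-action distribution is bilinear, in $D$ state features and $U$ action features. Its guarantee needs a sampling oracle, a mixing time, and a constant $\tau$ that keeps every stationary distribution close to uniform. We ask what the same model allows when the learner follows a single trajectory. First, if the MDP is ergodic, a model-free algorithm has regret $\tilde{\mathcal O}(D^{5/2}\sqrt{UHT})$, where $H$ bounds the span of the optimal value function. This bound is optimal in $U$, $H$ and $T$ up to logarithmic factors. It does not depend on $\tau$, the mixing time, the conditioning of the features, or the size of the MDP. Second, ergodicity cannot be dropped: polynomially many transient states can force linear regret for exponentially long. Third, even in the ergodic case, no polynomial-time algorithm has a comparable guarantee unless $\mathsf{NP}=\mathsf{RP}$.

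## 1 Introduction

An average-reward MDP is described by a pair of dual linear programs. One is solved by the optimal value function $v^*$, and the other by the optimal stationary state-action distribution $\mu^*$. Chen, Li and Wang (2018) proposed to compress both solutions, as
$$v^*=\Phi\tilde v^*,\qquad \mu^*=\Phi\tilde\mu^*\Psi^\top,\quad \tilde\mu^*\ge 0,$$
where $\Phi$ holds $D$ state features and $\Psi$ holds $U$ action features. This *realizability* condition concerns only the optimal solution. The transition model, the $Q$-function and the values of other policies may be arbitrarily complex.

Their algorithm finds an $\epsilon$-optimal policy from $\tilde{\mathcal O}(\tau^2t_{mix}^2DU/\epsilon^2)$ samples, up to a feature-dependent constant. It has no need to explore, because a generative model lets it start from any state. Moreover, $\tau$ bounds the ratio between the largest and smallest stationary probabilities, and it can be exponentially large. The authors asked whether a regret or PAC guarantee is possible from a single trajectory.

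There are reasons to expect a negative answer. A linear $v^*$ alone leaves the problem exponentially hard (Weisz et al., 2022). A model of $\mu^*$ says where the learner should be, but it seems to say little about how to get there.

**Contributions.** We show that the answer is positive statistically and negative computationally.

- In every realizable ergodic MDP, one trajectory suffices for regret $\tilde{\mathcal O}(D^{5/2}\sqrt{UHT})$ (Theorem 3). Ergodicity is used only qualitatively, so the uniform policy may take arbitrarily long to reach the rewarding states. The main observation is that complementary slackness turns the Bellman equation into one *linear* condition for each feature pair used by $\mu^*$. These conditions can be tested on any trajectory.
- If a few states are transient, the regret can be linear for $\exp(\Omega(D^{1/4}))$ steps, even with exact realizability and fast mixing. The same holds in ergodic MDPs if $\mu^*$ has an arbitrarily small $\ell_1$ approximation error (Theorem 4).
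- In realizable, ergodic and rapidly mixing MDPs, no polynomial-time learner has regret $\mathrm{poly}\cdot T^{1-\Omega(1)}$ unless $\mathsf{NP}=\mathsf{RP}$ (Theorem 5). The hard instances are easy with a generative model.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\mathrm{sp}(v)=\max_s v(s)-\min_s v(s)$. The notation $\tilde{\mathcal O}$ hides logarithmic factors in the displayed parameters and in $1/\delta$, where $\delta$ is the failure probability. It never hides a dependence on $\tau$ or on the numbers of states and actions.

## 2 Preliminaries

### 2.1 Average-Reward MDP and Regret

An MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, transition probabilities $P_a(s,s')$, and rewards $r_a(s)\in[0,1]$. The learner knows neither $P$ nor $r$. At time $t$ it sees $s_t$, chooses $a_t$, receives $r_t=r_{a_t}(s_t)$, and moves to $s_{t+1}\sim P_{a_t}(s_t,\cdot)$. There are no resets. If $\bar v^*$ is the optimal average reward, the regret is
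$$\mathrm{Reg}(T)=\sum_{t=1}^T(\bar v^*-r_t).$$
We write $\bar v^\pi$ for the average reward of a stationary policy $\pi$. The MDP has mixing time at most $t_{mix}$ if, under every stationary policy and from every state, it is within total variation $1/4$ of its stationary distribution after $t_{mix}$ steps.

### 2.2 Bellman Equation and Its Dual

We consider MDPs in which the Bellman equation
$$\bar v^*+v^*(s)=\max_{a}\{r_a(s)+P_av^*(s)\},\qquad s\in\mathcal S, \tag{1}$$
has a solution. Define the gap
$$\Delta(s,a)=\bar v^*+v^*(s)-r_a(s)-P_av^*(s)\ \ge 0 .$$
The dual problem maximizes $\sum_{s,a}\mu(s,a)r_a(s)$ over probability distributions $\mu$ satisfying
$$\sum_a\mu(s',a)=\sum_{s,a}\mu(s,a)P_a(s,s'),\qquad s'\in\mathcal S. \tag{2}$$
Every such $\mu$ satisfies
$$\sum_{s,a}\mu(s,a)\Delta(s,a)=\bar v^*-\sum_{s,a}\mu(s,a)r_a(s). \tag{3}$$
A stationary distribution of a greedy policy makes (3) zero. Hence a feasible $\mu$ is optimal exactly when it is supported on pairs of zero gap.

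## 3 Bilinear Models and Complementary Slackness

### 3.1 State and Action Features

We use the model of Chen, Li and Wang (2018). The matrices $\Phi$ and $\Psi$ are known, and $\phi(s)\in\mathbb R^D$ is the row of $\Phi$ at $s$.

**Assumption 1** (Features). *The columns $\phi_1,\dots,\phi_D$ of $\Phi$ are linearly independent probability vectors on $\mathcal S$. The columns $\psi_1,\dots,\psi_U$ of $\Psi$ are linearly independent probability vectors on $\mathcal A$.*

**Definition 1** (Realizability). *The MDP is realizable if some solution $v^*$ of (1) and some optimal dual solution $\mu^*$ satisfy $v^*=\Phi\tilde v^*$ and $\mu^*=\Phi\tilde\mu^*\Psi^\top$, with $\tilde v^*\in\mathbb R^D$ and $\tilde\mu^*\in\mathbb R_+^{D\times U}$.*

### 3.2 Rules and Covers

Call a pair $k=(i,u)\in[D]\times[U]$ a *rule*. It applies at the states with $\phi_i(s)>0$, where it prescribes an action drawn from $\psi_u$. Its gap is
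$$\Delta(k)=\max\{\Delta(s,a):\phi_i(s)\psi_u(a)>0\}.$$
A *cover* is a set $J$ of rules with distinct first coordinates such that some rule of $J$ applies at every state. In particular, $|J|\le D$. The policy $\pi_J$ follows the applicable rule of $J$ with the smallest first coordinate.

### 3.3 Consequence of Realizability

**Assumption 2** (Ergodicity). *Every stationary policy induces an irreducible Markov chain.*

**Theorem 1.** *A realizable MDP satisfying Assumptions 1 and 2 has a cover $J^*$ with $\Delta(k)=0$ for all $k\in J^*$.*

*Proof.* If $\tilde\mu^*_{i,u}>0$ and $\phi_i(s)\psi_u(a)>0$, then $\mu^*(s,a)>0$, because all terms of the bilinear form are nonnegative. By (3), $\Delta(s,a)=0$.

The state marginal of $\mu^*$ is stationary for some policy, so it is positive everywhere. Thus each state has an index $i$ with $\phi_i(s)>0$ and a nonzero $i$-th row of $\tilde\mu^*$. Choosing one positive entry in each nonzero row gives $J^*$. $\square$

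The regret analysis uses Assumption 2 only here. It would be enough for $\mu^*$ to give every state positive mass.

## 4 Optimistic Bilinear $\pi$ Learning

### 4.1 The Algorithm

Given $H\ge1$, let
$$\Theta=\{\theta=(\rho,\tilde v):\ \rho\in[0,1],\ \mathrm{sp}(\Phi\tilde v)\le H\},$$
and define the temporal difference
$$\mathrm{TD}_t(\theta)=r_t+(\phi(s_{t+1})-\phi(s_t))^\top\tilde v-\rho .$$
This function is affine in $\theta$ and bounded by $2H$ on $\Theta$. Whenever a rule of $J^*$ is followed, $\mathrm{TD}_t(\bar v^*,\tilde v^*)$ has conditional mean zero, however the current state was reached.

Algorithm 1 keeps, for each rule $k$, a polyhedron $\Theta_k$ of parameters consistent with the hypothesis that $k$ has zero gap. It follows the most optimistic cover whose rules agree on a parameter, until one of those rules contradicts it. The inputs $\lambda$, $c(\cdot)$ and $\zeta$ are specified in Section 5.

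---

**Algorithm 1** Optimistic Bilinear $\pi$ Learning

1. **Input:** $T,\Phi,\Psi,H,\lambda,c(\cdot),\zeta$. Set $t=1$ and $\Theta_k=\Theta$ for every rule $k$.
2. **While** $t\le T$, run an *epoch*:
   - **(a)** Choose a cover $J$ and $\theta=(\rho,\tilde v)\in\bigcap_{k\in J}\Theta_k$ that maximize $\rho$. If no such pair exists, act arbitrarily until time $T$.
   - **(b)** Set $N=0$. For each $k\in J$, set $N_k=0$ and let $B_k$ be the zero function on $\Theta$.
   - **(c)** Let $k=(i,u)$ be the rule of $\pi_J$ at $s_t$. Play $a_t\sim\psi_u$ and observe $r_t,s_{t+1}$. Set $B_k\leftarrow B_k+\mathrm{TD}_t$. Increase $N_k$, $N$ and $t$ by one, and set $b=c(N)+\zeta N_k$.
   - **(d)** If $|B_k(\theta)|>\lambda b$, end the epoch and *cut* rule $k$:
     $$\Theta_k\leftarrow\{\theta'\in\Theta_k:|B_k(\theta')|\le b\}.$$
     Otherwise return to (c) if $t\le T$.
3. **Output:** the policy $\hat\pi=\pi_J$ of the longest epoch.

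---

The algorithm uses no importance weights and does not estimate the distribution of its own data. For this reason $\tau$ does not enter the analysis.

### 4.2 Computational Cost

The algorithm is model-free and stores no samples. Each step takes $\mathcal O(D)$ arithmetic operations and one draw from an action feature. By Lemma 2 below there are $\tilde{\mathcal O}(D^2U)$ epochs, and each adds one cut described by $\mathcal O(D)$ numbers.

Step (a) is expensive. It uses the matrix $\Phi$ and searches over at most $(U+1)^D$ covers, with one linear program for each. Theorem 5 shows that a superpolynomial cost is unavoidable unless $\mathsf{NP}=\mathsf{RP}$.

## 5 Regret and Sample Complexity

### 5.1 Assumptions

**Assumption 3** (Bounded Span). *The learner knows a number $H\ge1$ with $\mathrm{sp}(v^*)\le H$.*

For $T\ge2$ and $\delta\in(0,1)$, we choose
$$L=\log\frac{3DT^2}{\delta},\qquad m=\lceil4(D+2)\log_2T\rceil,\qquad\lambda=\sqrt{2m},\qquad c(N)=4\sqrt{HNL}+9HL. \tag{4}$$
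We measure approximation error by
$$\zeta^*=\min_{\tilde v:\ \mathrm{sp}(\Phi\tilde v)\le H}\mathrm{sp}(\Phi\tilde v-v^*)+\min_{\text{covers }J}\ \max_{k\in J}\Delta(k). \tag{5}$$

### 5.2 A General Regret Bound

**Theorem 2 (Regret without Realizability).** *Let Assumptions 1 and 3 hold, and run Algorithm 1 with (4) and any $\zeta\ge\zeta^*$. With probability at least $1-\delta$,*
$$\mathrm{Reg}(T)\le 23\,m\sqrt{D^3UHLT}+\sqrt{2m}\,\zeta T .$$

The proof uses two lemmas, proved in Appendices A and B. The first controls the noise without any mixing. The second bounds the number of epochs without any condition number.

**Lemma 1.** *Let $(X_t)$ be adapted to a filtration $(\mathcal F_t)$, take values in a fixed interval of length $H\ge1$, and satisfy $\mathbf E[X_{t+1}\mid\mathcal F_t]\le X_t+1$. Let $\chi_t\in\{0,1\}$ be $\mathcal F_t$-measurable. For each fixed $N$, with probability at least $1-3e^{-L}$,*
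$$\Big|\sum_{t=1}^N\chi_t\big(X_{t+1}-\mathbf E[X_{t+1}\mid\mathcal F_t]\big)\Big|\le c(N).$$

**Lemma 2.** *On every trajectory, each rule is cut fewer than $m$ times. Hence there are at most $M=DUm$ epochs.*

*Proof of Theorem 2.* Let $\tilde v^\circ$ and $J^\circ$ attain the minima in (5). Put $\theta^\circ=(\bar v^*,\tilde v^\circ)\in\Theta$ and $e=\Phi\tilde v^\circ-v^*$. Let $k_t$ be the rule followed at time $t$, and let $\mathcal F_t$ contain the history up to and including $k_t$ and $a_t$. With $\xi_t=v^*(s_{t+1})-P_{a_t}v^*(s_t)$, we have
$$\mathrm{TD}_t(\theta^\circ)=\xi_t-\Delta(s_t,a_t)+e(s_{t+1})-e(s_t).$$
Thus $|\mathrm{TD}_t(\theta^\circ)-\xi_t|\le\zeta$ whenever $k_t\in J^\circ$.

By (1), $P_av^*\le v^*+1$ for every action. So Lemma 1 applies to $X_t=v^*(s_t)$ and $\chi_t=\mathbb 1\{k_t=k\}$. Take a union bound over $k\in J^\circ$ and the at most $T^2$ time intervals. With probability at least $1-\delta$,
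$$|B_k(\theta^\circ)|\le c(N)+\zeta N_k$$
at all times and for all rules $k\in J^\circ$ in use. On this event, no cut removes $\theta^\circ$ from a set $\Theta_k$ with $k\in J^\circ$. Step (a) is therefore always feasible and returns $\rho\ge\bar v^*$.

Consider an epoch of length $N$ with choice $(J,\theta)$. The value terms telescope, so
$$\sum_{t\in\text{epoch}}(\bar v^*-r_t)\le\sum_{t\in\text{epoch}}(\rho-r_t)\le H-\sum_{t\in\text{epoch}}\mathrm{TD}_t(\theta).$$
Thresholds only increase during an epoch. Hence, just before its last step, $|B_k(\theta)|\le\lambda(c(N)+\zeta N_k)$ for every $k\in J$. The last step adds at most $2H$. Since $|J|\le D$,
$$\sum_{t\in\text{epoch}}(\bar v^*-r_t)\le\lambda D\,c(N)+\lambda\zeta N+3H. \tag{6}$$
Summing over at most $M$ epochs and applying the Cauchy–Schwarz inequality gives
$$\mathrm{Reg}(T)\le4\lambda D\sqrt{HLMT}+12\lambda D\,HLM+\lambda\zeta T .$$
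If $T\ge HLM$, then $HLM\le\sqrt{HLMT}$. Otherwise $\mathrm{Reg}(T)\le T\le\sqrt{HLMT}$. In both cases $\mathrm{Reg}(T)\le16\lambda D\sqrt{HLMT}+\lambda\zeta T$. Substituting $\lambda\sqrt M=m\sqrt{2DU}$ completes the proof. $\square$

### 5.3 The Realizable Case

**Theorem 3 (Learning from a Single Trajectory).** *Let the MDP be realizable and satisfy Assumptions 1–3. Run Algorithm 1 with (4) and $\zeta=0$.*

1. *With probability at least $1-\delta$,*
$$\mathrm{Reg}(T)=\tilde{\mathcal O}\big(D^{5/2}\sqrt{UHT}\big).$$
2. *If the mixing time is at most $t_{mix}$, one may take $H=4t_{mix}$. For $\epsilon\in(0,1)$, a trajectory of length $T=\tilde{\mathcal O}(D^5U\,t_{mix}/\epsilon^2)$ then gives $\bar v^*-\bar v^{\hat\pi}\le\epsilon$ with probability at least $1-3\delta$.*

*Proof.* Theorem 1 gives $\zeta^*=0$, so part 1 follows from Theorem 2.

For part 2, let $h^\pi=\sum_{t\ge0}((P^\pi)^tr^\pi-\bar v^\pi)$. The distance to stationarity after $l\,t_{mix}$ steps is at most $2^{-l}$, so $\|h^\pi\|_\infty\le2t_{mix}$. The function $v^*$ differs by a constant from $h^\pi$ for a greedy policy $\pi$. Thus $H=4t_{mix}$ is valid.

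In an epoch of length $N$ with policy $\pi$, the identity $r^\pi-\bar v^\pi=h^\pi-P^\pi h^\pi$ gives
$$\sum_t(r_t-\bar v^\pi)\le H+\sum_t\big(r_t-r^\pi(s_t)\big)+\sum_t\big(h^\pi(s_{t+1})-P^\pi h^\pi(s_t)\big).$$
For each starting time, consider the trajectory on which the policy then in force is kept forever. Use the filtration that reveals $s_t$ but not $a_t$. Lemma 1 applies to the two sums, with $X_{t+1}=r_t$ and $X_t=h^\pi(s_t)$ respectively. By a union bound over starting times and lengths, the right side is at most $H+2c(N)$ in every epoch, with probability at least $1-2\delta$.

Adding (6) for the longest epoch, whose length is $N\ge T/M$, yields
$$\bar v^*-\bar v^{\hat\pi}\le\frac{(\lambda D+2)c(N)+4H}{N}.$$
This is at most $\epsilon$ once $N\ge\tilde{\mathcal O}(D^3H/\epsilon^2)$. Finally, $M=\tilde{\mathcal O}(D^2U)$. $\square$

**Remark.** Identity features make every ergodic MDP with $D$ states and $U$ actions realizable, and $\mathrm{sp}(v^*)$ is at most the diameter. For $D,U\ge10$, diameter $H\ge20\log_UD$ and $T\ge DUH$, Jaksch et al. (2010, Theorem 5) prove an expected regret lower bound of $0.015\sqrt{DUHT}$. Mixing their transitions with a vanishing multiple of the uniform distribution makes the instances ergodic and preserves the order of the bound. Part 1 is therefore optimal in $U$, $H$ and $T$ up to logarithmic factors. A gap of $D^2$ remains.

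## 6 Lower Bounds

### 6.1 Statements

Theorem 3 allows stationary probabilities to be arbitrarily small. The next result shows that they cannot be allowed to vanish. Throughout this section,
$$\Lambda=8(n+1)^5+n+2 .$$

**Theorem 4 (Transient States).** *For every $n\ge5$ there are features satisfying Assumption 1, with $D=\mathcal O(n^4)$ and $U=n$, with the following property. For every learner and every $T\le2^{n/2}$, some MDP with $\mathrm{sp}(v^*)=1$ and $t_{mix}\le22\Lambda$ gives*
$$\mathbf E[\mathrm{Reg}(T)]\ge\frac{T}{8\Lambda}-6 .$$
*The MDP can be chosen to satisfy either one of these conditions:*

1. *It is realizable, and all but $\mathcal O(n^4)$ of its states are recurrent under every policy.*
2. *It is ergodic, $v^*$ lies in the span of $\Phi$, and $\mu^*$ is within any prescribed positive $\ell_1$ distance of a distribution $\Phi\tilde\mu\Psi^\top$ with $\tilde\mu\ge0$.*

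For the computational question, the learner receives $T$, $H$, and routines that evaluate the features and sample from them. Let $Z$ be the sum of $D$, $U$, $H$, $t_{mix}$, and the description lengths and running times of these routines.

**Theorem 5 (Computational Hardness).** *Suppose that, for some constant $C\ge1$, a randomized learner runs in time $(ZT)^C$ and has expected regret at most $Z^CT^{1-1/C}$ on every realizable MDP satisfying Assumptions 1–3. Then $\mathsf{NP}=\mathsf{RP}$.*

### 6.2 The Hard Instances

We start from a search game on $\{\pm1\}^n$, adapted from Kane et al. (2023), whose value function is a low-degree polynomial in a secret point $\sigma$. The game alone does not fit Definition 1. Optimal play concentrates near $\sigma$, so features describing its stationary distribution could reveal $\sigma$.

We therefore place a hidden combination lock before the game. A policy that knows the key avoids the game almost entirely, while a learner that does not is sent into it. Both routes have the same optimal value, so $v^*$ remains linear. The game now has tiny mass under $\mu^*$, and very rare extra transitions can reshape that mass into an exact mixture of known features.

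Let $\mathcal C$ be a list of at most $8n^3$ subcubes of $\{\pm1\}^n$, each fixing between one and three coordinates. Say that $\mathcal C$ *isolates* $\sigma$ if its members that do not contain $\sigma$ cover all other points.

**Lemma 3.** *Let $n\ge5$, let $\mathcal C$ isolate $\sigma$, and let $\beta\in[0,1]$. There is a finite family of MDPs, indexed by lock configurations, with action space $[n]$ and a state space depending only on $n$. Each has the following properties, with $\Psi=I$.*

1. *$\bar v^*=1/2$, $\mathrm{sp}(v^*)=1$ and $t_{mix}\le22\Lambda$.*
2. *If $\beta>0$, it is ergodic. If $\beta=0$, all but $\mathcal O(n^4)$ states are recurrent under every policy.*
3. *There are $\mathcal O(n^4)$ state features, depending only on $\mathcal C$ and satisfying Assumption 1, whose span contains $v^*$. An optimal $\mu^*$ is within $\ell_1$ distance $\beta$ of a distribution $\Phi\tilde\mu\Psi^\top$ with $\tilde\mu\ge0$.*
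4. *If $\beta=1$ and no member of $\mathcal C$ contains $\sigma$, one more feature makes it realizable and preserves Assumption 1. Given $\mathcal C$, all features can be evaluated and sampled in time polynomial in $n$.*

Some states, called *opening states*, display a point of $\{\pm1\}^n$.

**Lemma 4.** *There is a controlled process, called the blind process, that depends only on $n$ and can be simulated in polynomial time per step, such that the following holds. Fix a learner, its input, and $T\le2^{n/2}$. Let $p_\sigma$ be the probability that it visits an opening state displaying $\sigma$ within $T$ steps of the blind process. On an MDP of Lemma 3 with a uniformly random lock configuration,*
$$\mathbf E[\mathrm{Reg}(T)]\ge\frac T{8\Lambda}-Tp_\sigma-5 .$$

These lemmas are proved in Appendices C and D.

*Proof of Theorem 4.* Let $\mathcal C$ consist of the $2n$ subcubes that fix one coordinate. It isolates every $\sigma$, so the learner's input does not depend on $\sigma$. A trajectory displays at most $T$ points, and hence $\sum_\sigma p_\sigma\le T$. Choose $\sigma$ with $p_\sigma\le T2^{-n}$, so that $Tp_\sigma\le1$. Lemma 4 gives the bound for some lock configuration. Take $\beta=0$ for the first condition and a small $\beta>0$ for the second. $\square$

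*Proof of Theorem 5.* By Valiant and Vazirani (1986), $\mathsf{NP}=\mathsf{RP}$ if a randomized polynomial-time algorithm finds the satisfying assignment of every 3-CNF formula that has exactly one. Consider such a formula on $n$ variables, with solution $\sigma$. Let $\mathcal C$ list the subcubes on which its distinct nontrivial clauses are false. Then $\mathcal C$ isolates $\sigma$, and no member contains $\sigma$.

With $\beta=1$, Lemma 3 gives realizable ergodic MDPs with $Z$ polynomial in $n$. Choose $T$ polynomial in $n$ so that both $Z^CT^{1-1/C}$ and $5$ are at most $T/(32\Lambda)$. For large $n$ we have $T\le2^{n/2}$, and Lemma 4 forces $p_\sigma\ge1/(16\Lambda)$.

Now run the learner on the blind process $\mathcal O(\Lambda)$ times, and test every displayed point against the formula. This uses only the formula, takes polynomial time, and finds $\sigma$ with constant probability. Rational probabilities are simulated up to an exponentially small error. On formulas that violate the promise, the simulation is stopped at its time bound. $\square$

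**Remark.** With a generative model, these instances are solved to accuracy $2^{-n}$ by $\mathcal O(n^3)$ queries. One recovers the key of Appendix C backward, starting from uniformly sampled states of each lock layer.

## 7 Related Literature

The model comes from Chen, Li and Wang (2018). Abbasi-Yadkori et al. (2014) had earlier parametrized the dual variable in the planning problem. Bas-Serrano and Neu (2020) observed that $\tau$ is often very large. They also showed that realizability alone does not make the reduced saddle-point problem reliable, and they added a coherence condition.

In offline learning, Zhan et al. (2022) and Chen and Jiang (2022) assume a realizable value function and a realizable density ratio. That ratio is taken with respect to the data distribution, so Definition 1 does not supply it. Amortila et al. (2024) use density ratios online, assuming coverability and realizable ratios for all pairs of policies in a class. Theorem 3 models only the optimal distribution and has no coverage parameter.

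Optimistic elimination by average Bellman errors is due to Jiang et al. (2017). Du et al. (2021) extended it to a framework that includes MDPs with linear $Q^*$ and $v^*$. Algorithm 1 follows this principle, and Theorem 1 is what makes it applicable here. Our model does not make $Q^*$ linear: lowering rewards arbitrarily off the support of $\mu^*$ preserves realizability. Average-reward guarantees of order $\sqrt T$ are known for linear MDPs (Wei et al., 2021), and under eluder and generalized completeness conditions (He et al., 2024).

With a linear $v^*$ and a simulator, Weisz et al. (2021) obtain a query bound exponential in the number of actions. Amortila et al. (2022) avoid this by querying an expert, whose actions make the Bellman equation linear. Rules play a similar part here, although the learner must discover which are correct. When the features have disjoint supports and $\Psi=I$, a zero-gap cover is a $\pi^*$-irrelevance abstraction (Li et al., 2006). Lemma 1 is a total-variance argument in the spirit of Azar et al. (2013). Lemma 2 combines barycentric spanners (Awerbuch and Kleinberg, 2008) with the determinant argument of linear bandits (Dani et al., 2008).

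The search game descends from Weisz et al. (2022) and Kane et al. (2022). Its rounds and its polynomial approximations to exponentials are taken from Kane et al. (2023). Locks hidden by random labels appear in Sekhari et al. (2021) and Krishnamurthy et al. (2025). The new part of our construction is the embedding that makes $\mu^*$ exactly realizable while preserving a linear $v^*$ and fast mixing.

## 8 Summary

In an ergodic MDP, realizability of the optimal primal and dual solutions suffices for sample-efficient exploration. The sampling oracle, the constant $\tau$ and the mixing time can all be removed from the regret guarantee. The guarantee fails if transient states are allowed, and it cannot be attained in polynomial time unless $\mathsf{NP}=\mathsf{RP}$.

Three questions remain. What is the optimal exponent of $D$? Does Theorem 3 extend to coefficient matrices $\tilde\mu^*$ with negative entries? Finally, our hard instances have exponentially large $\tau$. Is there a single-trajectory algorithm whose running time is polynomial in $\tau$ and the other parameters?

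## A Proof of Lemma 1

*Proof.* Write $\mathbf E_t$ for expectation given $\mathcal F_t$. If $(Y_t)$ are martingale differences and $\gamma>0$ satisfies $\gamma Y_t\le1$, then with probability at least $1-e^{-L}$,
$$\sum_{t\le N}Y_t\le\gamma\sum_{t\le N}\mathbf E_tY_t^2+L/\gamma. \tag{7}$$
Indeed, $e^x\le1+x+x^2$ for $x\le1$, so $\exp(\gamma\sum Y_t-\gamma^2\sum\mathbf E_tY_t^2)$ is a supermartingale. Markov's inequality gives (7).

Let $w_t\in[0,H]$ be the distance from $X_t$ to the upper end of the interval, and let $V_t=\mathrm{Var}(X_{t+1}\mid\mathcal F_t)$. Since $w_t-\mathbf E_tw_{t+1}\le1$, we have $w_t^2-(\mathbf E_tw_{t+1})^2\le2H$. Hence $V_t\le2H+\mathbf E_tw_{t+1}^2-w_t^2$, and
$$\sum_{t\le N}V_t\le2HN+H^2+\sum_{t\le N}\big(\mathbf E_tw_{t+1}^2-w_{t+1}^2\big).$$
The last sum has martingale increments bounded by $H^2$. Their conditional variances are at most $4H^2V_t$, because squaring is $2H$-Lipschitz on $[0,H]$. By (7) with $\gamma=1/(8H^2)$, this sum is at most $\frac12\sum V_t+8H^2L$. Since $L\ge1$,
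$$\sum_{t\le N}V_t\le V:=4HN+18H^2L .$$
Apply (7) twice more, to $\pm\chi_t(X_{t+1}-\mathbf E_tX_{t+1})$ with $\gamma=\sqrt{L/V}\le1/H$. On all three events, the sum in the lemma has absolute value at most $2\sqrt{LV}\le c(N)$. $\square$

## B Proof of Lemma 2

*Proof.* Suppose that rule $k$ is cut $m$ times. In particular $m\le T$. At its $l$-th cut, let $\theta_l$ be the parameter in use and let $f_l=B_k/b$. Then
$$|f_l(\theta_l)|>\lambda,\qquad|f_j(\theta_l)|\le1\ \text{ for }j<l,\qquad|f_j(\theta_l)|\le T\ \text{ for all }j,l .$$
The second inequality holds because $\theta_l$ survived the earlier cuts of $k$. The third holds because $|\mathrm{TD}_t|\le2H\le b$.

Each $f_j$ is a linear function of $(1,\theta)\in\mathbb R^{D+2}$. Let $d\le D+2$ be the dimension of the span of the vectors $(1,\theta_l)$, and choose $d$ of them spanning the largest volume. By Cramer's rule, $(1,\theta_l)$ has coordinates $y_l\in[-1,1]^d$ in this basis. Let $x_j\in[-T,T]^d$ list the values of $f_j$ on the basis, so that $f_j(\theta_l)=x_j^\top y_l$.

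Put $\Sigma_l=I+\sum_{j<l}x_jx_j^\top$. Then $y_l^\top\Sigma_ly_l\le d+m\le\lambda^2$. The Cauchy–Schwarz inequality gives $x_l^\top\Sigma_l^{-1}x_l>1$, so $\det\Sigma_{l+1}>2\det\Sigma_l$. Therefore
$$2^m<\det\Sigma_{m+1}\le\Big(\frac{\operatorname{tr}\Sigma_{m+1}}d\Big)^d\le(1+T^3)^d\le T^{4d}\le2^m,$$
a contradiction. Every epoch except possibly the last ends with a cut, which gives the bound on epochs. $\square$

## C Proof of Lemma 3

There are three special states: *hub*, *win* and *lose*. The trajectory starts at the hub, and both *win* and *lose* lead to the hub. The reward is $1$ at *win*, $0$ at *lose*, and $1/2$ everywhere else. The remaining states form the game and the lock.

### C.1 The Game

Let $R=8(n+1)^4$ and $\alpha=1/(8(n+1)^3)$. For $0\le p\le R$, define
$$\alpha_p=\alpha(1+p/R),\qquad g_p(z)=1-\alpha_pz+\alpha_p^2\,z(z-1)/2 .$$
On the integers $0\le z\le n+1$, the function $g_p$ is decreasing, has values in $[1/2,1]$, and satisfies $g_p(0)=1$. Direct expansion gives
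$$g_p(z+1)-(1-\alpha_p)g_p(z)=\alpha_p^3\,z(z-1)/2 .$$
Since $8\alpha^3(n+1)^2=\alpha/R$, the ratio $g_p(z+1)/g_p(z)$ lies in $[1-\alpha_p,\ 1-\alpha_p+\alpha/R]$. As $\alpha_{p+1}=\alpha_p+\alpha/R$, it follows that
$$g_p(y)\,g_{p+1}(z+1)\le g_p(y+1)\,g_{p+1}(z),\qquad0\le y,z\le n. \tag{8}$$

For $x\in\{\pm1\}^n$, let $d(x)$ count the coordinates where $x$ differs from $\sigma$. Let $d_{<i}(x)$ and $d_{\ge i}(x)$ count those in the indicated ranges. The game has *opening states* $\langle p,x\rangle$ for $0\le p\le R$, and *scanning states* $\langle p,i,j,x\rangle$ for $0\le p<R$ and $1\le j\le i\le n$. Here $p$ is the round, $i$ is the coordinate being scanned, and $j$ counts the flips in the round. The transitions are as follows.

- At $\langle p,x\rangle$ with $p<R$ and $x\ne\sigma$, action $a$ flips coordinate $a$, producing $x'$. The next state is $\langle p,1,1,x'\rangle$.
- At $\langle p,i,j,x\rangle$, action $1$ sets $x_i=1$ and every other action sets $x_i=-1$. Let $x'$ be the result and $j'=j+\mathbb 1\{x'\ne x\}$. If $i<n$, the next state is $\langle p,i+1,j',x'\rangle$. If $i=n$, it is $\langle p+1,x'\rangle$ with probability $g_p(j')$, and *lose* otherwise.
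- The state $\langle R,x\rangle$ leads to *win* with probability $g_R(d(x))$, and to *lose* otherwise. Every state $\langle p,\sigma\rangle$ leads to *win*.

Let $F_0\in[1/2,1]$ be the mean of $g_0(d(x))$ over uniform $x$. It does not depend on $\sigma$. To *enter the game* is to move, with probability $1/(2F_0)$, to $\langle0,x\rangle$ with $x$ uniform, and otherwise to *lose*. Finally, every transition described so far that would land on a state $\langle p,\sigma\rangle$ is redirected to *win*.

Define $F(\textit{win})=1$, $F(\textit{lose})=0$, and
$$F\langle p,x\rangle=g_p(d(x)),\qquad F\langle p,i,j,x\rangle=g_p\big(j+d_{\ge i}(x)\big)\,g_{p+1}\big(d_{<i}(x)\big).$$
Redirection does not change $F$, and entering the game gives expected value $1/2$.

We check that $F=\max_aP_aF$ at every game state. At $\langle R,x\rangle$ and $\langle p,\sigma\rangle$, all actions give equality. At any other opening state, flipping a wrong coordinate gives $g_p(d(x))$, while flipping a correct one gives the smaller value $g_p(d(x)+2)$.

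For scanning states, note that the formula for $F$ with $i=n+1$ equals the expected value of $F$ after the end of the round. So the case $i=n$ needs no separate treatment. Setting $x_i=\sigma_i$ preserves both factors. Spoiling a correct coordinate decreases both. Leaving a wrong coordinate unchanged moves one unit from the first argument to the second, which cannot increase $F$ by (8). Thus setting $x_i=\sigma_i$ always attains the maximum.

### C.2 The Lock

Let $G$ be the number of game states, and set
$$\Gamma=2RG,\qquad\eta=2^{-n}\Gamma^{-\Lambda},\qquad Y=4^n/\eta .$$
The lock states are the pairs $(h,y)$ with layer $h\in[n]$ and label $y\in[Y]$. A *lock configuration* consists of a key $\kappa\in[n]^n$ and, in each layer, a set of $4^n=\eta Y$ *dead* states. The others are *live*.

A step in layer $h$ *succeeds* if the state is live and the action is $\kappa_h$. For $h<n$, success leads to a uniformly random live state of layer $h+1$, and failure to a uniformly random dead one. For $h=n$, success leads to the hub, and failure enters the game.

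Set $F=1/2$ on the lock and at the hub. Then $F=P_aF$ at every lock state and for every action.

### C.3 The Hub and the Stationary Distribution

We first prescribe a measure $W$ on state-action pairs. We then choose the transitions out of the hub so that $W$ is stationary.

Give $\langle p,x\rangle$ the depth $\ell=p(n+1)+1$, and $\langle p,i,j,x\rangle$ the depth $\ell=p(n+1)+1+i$. Each transition inside the game increases the depth by one. Write $\mathcal C=(C_1,\dots,C_E)$, where $E<R$. Define the following functions, each zero outside the states indicated:
$$f^{\rm scan}_i(s)=\Gamma^{\ell(s)}\quad\text{on scanning states with coordinate }i,$$
$$f^{\rm open}_e(s)=\Gamma^{\ell(s)}\,(1+\mathbb 1\{p=e\})\quad\text{on states }\langle p,x\rangle\text{ with }x\in C_e .$$
Let $W$ be the sum of these terms:

- mass $\Lambda$ at the hub, with action $1$;
- mass $(1+h\eta)/Y$ at each state of lock layer $h$, with action $\kappa_h$;
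- $\eta f_i^{\rm scan}$ for each $i$, with a fixed action that sets $x_i=\sigma_i$;
- $\eta f_e^{\rm open}$ for each $C_e\not\ni\sigma$, with a fixed action $a$ such that $x_a=-\sigma_a$ throughout $C_e$;
- mass $\beta\eta\Gamma^{\ell(s)}$ at each $s=\langle p,\sigma\rangle$, with action $1$.

The masses of *win* and *lose* are assigned below. Write $W(s)$ for the state marginal. Every game state has $W(s)\le R\eta\Gamma^{\ell(s)}$. Because $\mathcal C$ isolates $\sigma$, every game state other than the $\langle p,\sigma\rangle$ also has $W(s)\ge\eta\Gamma^{\ell(s)}$.

For a lock or game state $s$, define the missing inflow
$$q(s)=W(s)-\sum_{s'\text{ in the lock or game}}\ \sum_aW(s',a)P_a(s',s)-\frac{\mathbb 1\{s\text{ is in lock layer }1\}}Y .$$
We claim that $q\ge0$.

- The key maps the uniform distribution on one lock layer to that on the next. So $q(s)=\eta/Y$ on the lock.
- A game state of depth $1$ receives inflow at most $\eta(1+n\eta)\le\eta\Gamma/2$. One of depth $\ell\ge2$ receives at most $GR\eta\Gamma^{\ell-1}=\eta\Gamma^\ell/2$. So $q(s)>0$ at all game states other than the $\langle p,\sigma\rangle$.
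- A state $s=\langle p,\sigma\rangle$ receives nothing, because of the redirection. So $q(s)=\beta\eta\Gamma^{\ell(s)}$.

Moreover,
$$Q:=\sum_sq(s)\le n\eta+GR\,\eta\,\Gamma^{R(n+1)+1}\le\eta\Gamma^\Lambda=2^{-n}.$$

At the hub, every action has the same effect. With probability $1/\Lambda$, the process moves to a uniform state of the first lock layer. It also makes *rare jumps*:

- to each lock or game state $s$, with probability $q(s)/\Lambda$;
- to *win*, with probability $\sum_sq(s)(1-F(s))/\Lambda$;
- to *lose*, with probability $\sum_sq(s)F(s)/\Lambda$.

Otherwise it stays at the hub. Rare jumps have total probability $2Q/\Lambda$, and the mean of $F$ after one is exactly $1/2$. Hence $F=P_aF$ at the hub.

It follows that $\bar v^*=1/2$ and $v^*=F-1/2$ solve (1), including at *win* and *lose*. In particular, $\mathrm{sp}(v^*)=1$.

Finally, give *win* and *lose* masses equal to their inflows, with action $1$. By construction, $W$ satisfies (2) at every state other than the hub. Summing these equations gives (2) at the hub too. Every pair in the support of $W$ has zero gap, so $\mu^*=W/\|W\|_1$ is optimal by (3).

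From any state, the hub is reached within $n+R(n+1)+2=\Lambda$ steps. Its holding probability is at least $1-2/\Lambda$. Under every policy, the process is therefore at the hub after exactly $\Lambda$ steps with probability at least $(1-2/\Lambda)^\Lambda\ge1/16$. Since $(15/16)^{22}<1/4$, we get $t_{mix}\le22\Lambda$.

The hub reaches *win*, *lose* and all states with $q(s)>0$ in one step. This includes every state if $\beta>0$, and every state except the $R+1$ states $\langle p,\sigma\rangle$ if $\beta=0$. Parts 1 and 2 follow.

### C.4 The Features

Begin with the indicators of the three special states, the indicators of the lock layers, and all functions $f_i^{\rm scan}$ and $f_e^{\rm open}$. These are linearly independent. Only the $f_e^{\rm open}$ have overlapping supports, and in a linear relation among them, comparing round $e$ with round $0$ shows that the $e$-th coefficient vanishes.

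For each fixed state, $v^*(s)$ is a polynomial of degree at most four in $\sigma$. Write its Fourier expansion as
$$v^*(s)=\sum_{I\subseteq[n],\ |I|\le4}f_I(s)\prod_{l\in I}\sigma_l .$$
The functions $f_I$ do not depend on $\sigma$ or on the lock configuration, and $|f_I|\le1/2$. Append the nonnegative functions $1$ and $1+f_I$ to the list, discarding any that is a linear combination of earlier ones. Normalize each function to sum to one. This gives $\mathcal O(n^4)$ features that satisfy Assumption 1 and whose span contains $v^*$.

Except for its mass on the states $\langle p,\sigma\rangle$, the measure $W$ is a nonnegative combination of these features, each paired with one action. The exceptional mass is at most $\beta$, while $\|W\|_1\ge\Lambda\ge2$. Deleting it and renormalizing changes $\mu^*$ by at most $\beta$ in $\ell_1$. This proves part 3.

For part 4, put $K=\sum_p\Gamma^{p(n+1)+1}$. Add the function equal to $\Gamma^{\ell(s)}$ at each state $s=\langle p,\sigma\rangle$, to $(2^n-1)K$ at the hub, and to zero elsewhere. Give it weight $\eta$ with action $1$, and reduce the weight of the hub indicator by $\eta(2^n-1)K\le1$. This represents $W$ exactly. On the opening states of round $0$, the new function has degree $n\ge5$ in $x$, while all other features have degree at most four. Linear independence is therefore preserved.

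It remains to check efficiency. Since $\sigma$ is the only point outside every member of $\mathcal C$, the equality $x=\sigma$ can be tested from $\mathcal C$. The new function has total mass $2^nK$, so its normalized values can be computed. To sample it, draw $p$ with probability $\Gamma^{p(n+1)+1}/K$ and draw $x$ uniformly. Return $\langle p,x\rangle$ if $x=\sigma$, and the hub otherwise.

Every other feature is constant on each lock layer. At each of the polynomially many game locations $(p)$ or $(p,i,j)$, it is either a multiple of a subcube indicator or a constant plus a multiple of $\prod_{l\in I}x_l$. The latter form arises because $F$ depends on $x$ and $\sigma$ only through the products $x_l\sigma_l$. All coefficients are explicit rationals with polynomially many bits. Discarding dependent functions, normalizing, evaluating and sampling therefore take polynomial time. $\square$

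## D Proof of Lemma 4

*Proof.* The blind process has the same states and rewards as the MDPs of Lemma 3, with these changes:

- There are no rare jumps.
- Every lock label is drawn independently and uniformly from $[Y]$, and the last lock layer always enters the game.
- There is no redirection, and the states $\langle p,\sigma\rangle$ behave like other opening states.
- Every state $\langle R,x\rangle$ leads to *lose*.

It depends only on $n$ and can be simulated in polynomial time per step.

**Regret in the blind process.** Every excursion from the hub has at most $\Lambda$ states and ends at *lose*. From the hub, an excursion begins within $\Lambda$ steps with probability at least $1-1/e\ge1/2$. So each block of $2\Lambda$ steps contains a visit to *lose* with probability at least $1/2$. The state *win* is never visited. Hence
$$\mathbf E_{\rm blind}\Big[\sum_{t=1}^T(1/2-r_t)\Big]\ge\frac14\Big\lfloor\frac T{2\Lambda}\Big\rfloor\ge\frac T{8\Lambda}-\frac14. \tag{9}$$

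**Removing the labels.** In the true MDP, generate the dead set of each layer as the image of $\{1,\dots,4^n\}$ under an independent uniform permutation of $[Y]$. Entering a lock layer then amounts to determining a status (live or dead), drawing a uniform index with that status, and displaying its image.

Given the past, the index is a repeat with probability at most $T4^{-n}$. If it is new, its image is uniform among the unused labels. That distribution is within total variation $T/Y\le T4^{-n}$ of uniform on $[Y]$. We may therefore keep the statuses and replace all labels by independent uniform ones, at a total variation cost of at most $2T^24^{-n}\le T2^{-n}$.

**Coupling.** The resulting process can be coupled with the blind process, with the blind trajectory independent of $\kappa$, so that the two agree until one of the following occurs.

1. A rare jump is made. This has probability at most $T2^{-n}$.
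2. The $n$ lock actions of some blind excursion equal $\kappa$. This has probability at most $Tn^{-n}\le T2^{-n}$.
3. A blind excursion reaches round $R$. Each round includes a flip, so it is survived with conditional probability at most $g_p(1)\le1-\alpha$. This event has probability at most $T(1-\alpha)^R\le Te^{-(n+1)}\le T2^{-n}$.
4. The blind trajectory visits a state $\langle p,\sigma\rangle$. This has probability $p_\sigma$.

The true and blind trajectories are thus within total variation $p_\sigma+4T2^{-n}$. The sum $\sum_t(1/2-r_t)$ ranges over an interval of length $T$. By (9),
$$\mathbf E[\mathrm{Reg}(T)]\ge\frac T{8\Lambda}-\frac14-Tp_\sigma-4T^22^{-n}\ge\frac T{8\Lambda}-Tp_\sigma-5 .\qquad\square$$
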